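# The Best Fair Mechanism for Private Counts, with Extensions to Sums and Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cormode, Kulkarni and Srivastava proposed seven structural properties for mechanisms that release a count in $\{0,\dots,n\}$. Under pure differential privacy, they gave an explicit mechanism EM that has all seven and, subject to these, minimizes the probability of a wrong answer. This objective ignores how wrong the answer is, and it has many minimizers.

We show that one minimizer is best. We construct a mechanism with all seven properties and the same error probability which, among all such mechanisms, minimizes every monotone loss at every input. It strictly improves on EM in absolute and squared error for all $n\ge2$. The result holds under every $f$-differential privacy guarantee.

We also attain the exact minimax error probability, with all seven properties, in four wider settings: counts under any privacy notion closed under post-processing and limits, bounded sums under $f$-differential privacy, and vector sums and sparse histograms under $(\epsilon,\delta)$-differential privacy.

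## I. Introduction

A private count of a group of $n$ people is easiest to use when it is itself an integer between $0$ and $n$. Cormode, Kulkarni and Srivastava [1] observed that optimizing a loss over such mechanisms can produce outputs that never occur, and others that occur far too often. They introduced seven properties to exclude this. One of them, *fairness*, asks that the true count be reported with the same probability on every input. Their main result [1, Theorem 4] is that, under pure differential privacy (DP), their mechanism EM has all seven properties and minimizes the error probability $\mathbb L_0$ among fair mechanisms.

Rassouli and Varasteh [2] recently found the smallest worst-case error probability for counts under $(\epsilon,\delta)$-DP. They also showed that there are infinitely many optimal mechanisms, apart from degenerate cases. Their explicit solution wraps around the range, so that on input $0$ it reports $n$ as often as $1$.

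This leaves two questions: which optimal mechanism should be used, and how widely can the seven properties be had at no cost? We prove the following.

**• One optimal fair mechanism dominates the others.** Under any $f$-DP guarantee, our *tail mechanism* TM has all seven properties and the minimax error probability. At every input, both of its tails are pointwise smallest among row monotone mechanisms with that error probability (Theorem 2). So it is best in this class for absolute error $\mathbb L_1$, squared error $\mathbb L_2$ and every other monotone loss, under every prior. Under pure DP with $\alpha=e^{-\epsilon}$, it makes the largest possible error less likely than EM does, by a factor $\alpha^{\lfloor n/2\rfloor}$.

**• For counts, the properties are free under any privacy notion.** We give the exact minimax error probability, and attain it with all seven properties, for a class of notions that includes Rényi and concentrated DP (Theorem 1).

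**• They remain free for other queries.** The same holds for sums of bounded integers under any $f$-DP guarantee (Theorem 3). Under $(\epsilon,\delta)$-DP it holds for vector sums, and for histograms with at least as many categories as people (Theorem 4).

**Outline.** Section II gives the model and reviews earlier work. Section III bounds what any mechanism can achieve. Section IV constructs mechanisms that meet these bounds, and Section V works through an example.

## II. Preliminaries

### A. Model and Definitions

Each of $n\ge1$ people holds an integer in $\{0,\dots,\Delta\}$. Their sum lies in $V=\{0,\dots,N\}$, where $N=n\Delta$, and two sums are *neighbors* if they differ by at most $\Delta$. *Counts* are the case $\Delta=1$.

As in [1], a *mechanism* sees the true answer $j\in V$ and outputs $i\in V$ with probability $P_j(i)$. We view it as a matrix with columns $P_j$, and write $P_j[a,b]$ for the probability of an output between $a$ and $b$ inclusive. The *reflection* of $P$ has entries $P_{N-j}(N-i)$.

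**Privacy of a mechanism.** We use an axiomatic definition, in the spirit of Kifer and Lin [3].

**Definition 1.** A *privacy notion* is a reflexive, symmetric relation $P\approx Q$ between distributions on a common finite set. It must be preserved under limits, and under applying the same randomized map to both sides. A mechanism is *private* if $P_j\approx P_{j'}$ for all neighbors $j,j'$.

Examples are $(\epsilon,\delta)$-DP, $f$-DP [4], Rényi DP [5] and zero-concentrated DP [6]. Given a privacy notion, define

$$R=\{(a,b):\mathrm{Ber}(a)\approx\mathrm{Ber}(b)\},\qquad g(a)=\min\{b:(a,b)\in R\},\qquad \tau(a)=a-g(a)\ge0 .$$

The set $R$ is closed, and is invariant under $(a,b)\mapsto(b,a)$ and $(a,b)\mapsto(1-a,1-b)$. If $P\approx Q$, then for every event $S$,

$$Q(S)\ge g(P(S)). \tag{1}$$

Randomly resetting a bit to $0$, or to $1$, shows that for $\theta\in[0,1]$,

$$g(\theta a)\le\theta g(a),\qquad g(a+\theta(1-a))\le g(a)+\theta .$$

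By the first inequality, $g$ is nondecreasing, and strictly increasing where it is positive. The second then gives continuity on $[0,1)$. Continuity at $1$ follows because $R$ is closed.

We use two further facts about $f$-DP, both consequences of the convexity of trade-off functions:

- The set $R$ is convex, so $g$ is convex and $\tau$ is concave.
- $P\approx Q$ holds if and only if $(P(S),Q(S))\in R$ for every event $S$.

Both $(\epsilon,\delta)$-DP and Gaussian DP are cases of $f$-DP. Pure DP has $g(a)=\max\{\alpha a,\,1-(1-a)/\alpha\}$, where $\alpha=e^{-\epsilon}$. Gaussian DP with parameter $\mu$ has $g(a)=\Phi(\Phi^{-1}(a)-\mu)$.

**Utility of a mechanism.** The *accuracy* of $P$ is $\min_jP_j(j)$, so maximizing accuracy minimizes the worst-case error probability. The $\mathbb L_0$ score is the probability of a wrong answer under a prior on inputs, up to a fixed scaling. Among mechanisms with constant diagonal, minimizing $\mathbb L_0$ is the same as maximizing accuracy.

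A loss $\ell(i,j)$ is *monotone* if it does not decrease as $i$ moves away from $j$ in either direction. The $\mathbb L_p$ score, for $p>0$, is the expectation of $|i-j|^p$.

### B. Prior Work and Existing Mechanisms

**Fair and minimax mechanisms.** The closest results are those of [1] and [2]. The mechanism EM has entries $y\alpha^{r}$, where $y$ normalizes the columns and

$$r=\min\Big\{|i-j|,\ \Big\lceil\tfrac{|i-j|+\min(j,n-j)}2\Big\rceil\Big\}.$$

Our construction for sums generalizes it. The mechanism of [2] mixes the identity with a kernel that decays geometrically in cyclic distance. Its optimality is proved by propagating tight constraints to the middle input. Lemmas 1 and 2 extend this argument, which for pure DP is in [1]. We also borrow the mixing step in Theorem 4. Other constraints on count mechanisms are studied in [7], [8].

**Universal optimality.** Under pure DP, the geometric mechanism is optimal for all users of a count, provided that each may remap its output [9], [10]. Remapping does not preserve the structural properties. No such universally optimal mechanism exists for sums or histograms [11].

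**Iterating the privacy constraint.** Applying a trade-off function repeatedly to tail probabilities is the idea behind the canonical noise of Awan and Vadhan [12]. A similar recursion appears in rainbow DP [13]. Awan and Ramasethu [14] showed that discrete canonical noise is the stochastically smallest additive integer noise at sensitivity one. Our recursion adds a cap at each step, which is what yields monotone rows and columns on a bounded range.

**Other related ideas.** Zeytinoglu and Mintz [15] found minimax rules for zero-one loss on a bounded range when the noise distribution is fixed. Stepped noise for larger sensitivity is due to Geng and Viswanath [16]. For $\delta=0$, Lemma 3 is the standard packing bound; see [17] for related bounds.

## III. Unconstrained Mechanism Design

We first bound accuracy with no structural constraints. Let $m=\lfloor n/2\rfloor$ and $m'=\lceil n/2\rceil$, and put $g(a)=g(1)$ for $a>1$. For $u\in[0,1]$ define

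$$T_0(u)=0,\qquad T_{r+1}(u)=(\Delta-1)g(u)+g\big(u+T_r(u)\big). \tag{2}$$

By induction, $T_r(u)$ is continuous in $u$ and nondecreasing in both $u$ and $r$, and $T_r(0)=0$. Hence there is a unique $y\in(0,1]$ with

$$y+T_m(y)+T_{m'}(y)=1. \tag{3}$$

From now on $y$ denotes this root, and $T_r=T_r(y)$.

**Lemma 1.** *Under any privacy notion, every private mechanism has accuracy at most $y$.*

*Proof.* Let $P$ have accuracy $u$. We claim that column $r\Delta$ has mass at least $T_r(u)$ on outputs smaller than $r\Delta$. This is trivial for $r=0$.

If it holds for $r$, then $P_{r\Delta}[0,r\Delta]\ge u+T_r(u)$. By (1), column $(r+1)\Delta$ gives this set mass at least $g(u+T_r(u))$. Each of the $\Delta-1$ values strictly between $r\Delta$ and $(r+1)\Delta$ is a neighbor of $(r+1)\Delta$, so it receives mass at least $g(u)$. This proves the claim.

Applying the claim to $P$ and to its reflection shows that column $m\Delta$ has total mass at least $u+T_m(u)+T_{m'}(u)$. So $u\le y$. ∎

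For counts, meeting this bound fixes the mass on each side of the diagonal. For $\Delta=1$ define

$$t_j=T_j\quad(j\le m'),\qquad t_j=1-y-T_{n-j}\quad(j\ge m). \tag{4}$$

By (3), the two formulas agree where both apply, and $t_j+y+t_{n-j}=1$ for all $j$.

**Lemma 2.** *A private count mechanism with accuracy $y$ has $P_j(j)=y$ and $P_j[0,j-1]=t_j$ for all $j$.*

*Proof.* If $g(y)=0$, then every $T_r$ is $0$ and $y=1$. So $P$ is the identity and the claim holds.

Otherwise $g$ is strictly increasing on $[y,1]$. By the previous proof, column $j$ has mass at least $T_j$ below $j$, at least $y$ at $j$, and at least $T_{n-j}$ above $j$. By (3), all three bounds are tight for $j=m'$.

Suppose the claim holds in column $j+1\le m'$. Then

$$g(y+T_j)=T_{j+1}=P_{j+1}[0,j]\ge g(P_j[0,j]).$$

So $P_j[0,j]\le y+T_j$, which gives the claim in column $j$. Reflection handles the columns $j\ge m$. ∎

For other queries, the neighbor relation is a connected graph on a finite answer set $V$. We write $\mathrm{dist}$ for its distance.

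**Lemma 3.** *For every $c\in V$, an $(\epsilon,\delta)$-DP mechanism has accuracy at most $\delta+(1-\delta)/\sum_{z}\alpha^{\mathrm{dist}(c,z)}$.*

*Proof.* Let the accuracy be $u$, and take a breadth-first tree rooted at $c$. Let $D_v$ consist of $v$ and its descendants, and put $h_v=P_v(D_v)-\delta$. For a child $w$ of $v$, privacy gives $P_v(D_w)\ge\alpha h_w$. Summing over children gives $h_v\ge(u-\delta)+\alpha\sum_wh_w$. By induction from the leaves,

$$1-\delta=h_c\ge(u-\delta)\sum_z\alpha^{\mathrm{dist}(c,z)}.\qquad∎$$

## IV. Constrained Mechanism Design

### A. Structural Constraints

The seven properties of [1] are as follows.

- **Fairness (F):** $P_j(j)$ does not depend on $j$.
- **Symmetry (S):** $P$ equals its reflection.
- **Row monotonicity (RM):** $P_j(i)$ does not increase as $j$ moves away from $i$.
- **Column monotonicity (CM):** $P_j(i)$ does not increase as $i$ moves away from $j$.
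- **Row honesty:** $P_j(i)\le P_i(i)$.
- **Column honesty:** $P_j(i)\le P_j(j)$.
- **Weak honesty:** $P_j(j)\ge1/|V|$.

RM and CM imply the three honesty properties, so we only need to check the first four.

We will also need a test for $f$-DP. For distributions $P$ and $Q$, write $P\triangleright Q$ if both of the following exist:

- a continuous concave function $\sigma\le\tau$ on an interval $[0,A]\subseteq[0,1]$, with $\sigma(0)=0$;
- non-overlapping intervals $I_i\subseteq[0,A]$, one for each $i$ with $P(i)>Q(i)$, such that $I_i$ has length $P(i)$ and $\sigma$ increases by $P(i)-Q(i)$ across it.

**Lemma 4.** *Under $f$-DP, if $P\triangleright Q$ and $Q\triangleright P$, then $P\approx Q$.*

The proof is in the Appendix.

### B. The Product Mechanism

Our first mechanism makes each pair of adjacent columns a post-processing of a single bit. Let $\Delta=1$ and put $\lambda_j=t_{j+1}/(y+t_j)$ for $0\le j<n$. The *product mechanism* PM is

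$$P_j(i)=y\,\lambda_i\lambda_{i+1}\cdots\lambda_{j-1}\quad(i\le j),\qquad P_j(i)=P_{n-j}(n-i)\quad(i>j).$$

**Theorem 1.** *Under any privacy notion, PM is private, has all seven properties, and has the largest possible accuracy $y$.*

*Proof.* We first show that for $0\le j<n$,

$$(y+t_j,\ t_{j+1})\in R\qquad\text{and}\qquad 0\le\lambda_j\le1. \tag{5}$$

For $j<m'$, we have $y+t_j\le1$ by (3), and $t_{j+1}=g(y+t_j)$, which gives (5). For $j\ge m'$, put $j'=n-1-j<m'$. The pair for $j$ is the image of the pair for $j'$ under $(a,b)\mapsto(1-b,1-a)$. This map preserves both $R$ and the inequality $b\le a$.

By induction on $j$, we have $P_j[0,j-1]=t_j$. By symmetry, column $j$ sums to $t_j+y+t_{n-j}=1$. Properties F and S hold by definition. Moving $i$ or $j$ one step away from the diagonal multiplies an entry by some $\lambda\le1$, which gives RM and CM.

Columns $j$ and $j+1$ are proportional on $\{0,\dots,j\}$, and also on $\{j+1,\dots,n\}$. Consider the following randomized map on one bit. On input $1$ it samples from $P_j$ conditioned on the first set. On input $0$ it samples from $P_{j+1}$ conditioned on the second. It sends $\mathrm{Ber}(y+t_j)$ to $P_j$ and $\mathrm{Ber}(t_{j+1})$ to $P_{j+1}$, so (5) gives privacy. Optimality is Lemma 1. ∎

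### C. The Tail Mechanism

Now assume $f$-DP, still with $\Delta=1$. We move probability toward the diagonal while keeping the mass on each side of it fixed.

Let $P$ be private, row monotone and fair, with diagonal $u$. Put $a_j=P_j[0,j]$. For $j<n$, define

$$d_j=a_j-P_{j+1}[0,j],\qquad g_j(a)=\max\{g(a),\ a-d_j\}.$$

By RM and (1), we have $0\le d_j\le\tau(a_j)$. Each $g_j$ is convex and nondecreasing, with $g_j(0)=0$. Define

$$L_j(-1)=0,\qquad L_j(j)=a_j,\qquad L_{j+1}(i)=g_j(L_j(i))\quad(i\le j). \tag{6}$$

The *compression* $P^\flat$ has entries $P^\flat_j(i)=L_j(i)-L_j(i-1)$ for $i\le j$. Its entries with $i\ge j$ come from applying the same construction to the reflection of $P$ and reflecting back.

**Lemma 5.** *The compression $P^\flat$ is a private mechanism with diagonal $u$ that satisfies RM and CM. For all $i\le j\le i'$,*

$$P^\flat_j[0,i]\le P_j[0,i]\qquad\text{and}\qquad P^\flat_j[i',n]\le P_j[i',n].$$

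*Proof.* The construction commutes with reflection, so in each step we treat only the entries with $i\le j$.

(i) *It is a mechanism.* Since $d_j\le\tau(a_j)$, we have $L_{j+1}(j)=a_j-d_j=P_{j+1}[0,j]$. So $P^\flat$ has the same diagonal as $P$, and the same mass on each side of it. By induction on $j$, $L_j(i)$ is nondecreasing in $i$. Hence the entries are nonnegative.

(ii) *Row monotonicity.* Let $\sigma_j(a)=a-g_j(a)=\min\{\tau(a),d_j\}$. This function is concave and attains its maximum at $a_j$, so it is nondecreasing on $[0,a_j]$. For $i\le j$,

$$P^\flat_j(i)-P^\flat_{j+1}(i)=\sigma_j(L_j(i))-\sigma_j(L_j(i-1))\ge0. \tag{7}$$

(iii) *Privacy.* By RM, only outputs $i\le j$ can have $P^\flat_j(i)>P^\flat_{j+1}(i)$. By (7), the function $\sigma_j$ and the intervals $[L_j(i-1),L_j(i)]$ show that $P^\flat_j\triangleright P^\flat_{j+1}$. Reflection gives $P^\flat_{j+1}\triangleright P^\flat_j$, and Lemma 4 applies.

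(iv) *Column monotonicity.* Fix $1\le i\le j$, and let $x_0,x_1,x_2$ be $L_i(i-2),L_i(i-1),L_i(i)$. By RM and fairness,

$$x_1-x_0=P^\flat_i(i-1)\le u=x_2-x_1 .$$

Let $G=g_{j-1}\circ\dots\circ g_i$, which is the identity if $i=j$. It is convex and nondecreasing. Hence

$$P^\flat_j(i-1)=G(x_1)-G(x_0)\le G(x_2)-G(x_1)=P^\flat_j(i).$$

(v) *Tails.* Let $i\le j<n$. By (1), $P_{j+1}[0,i]\ge g(P_j[0,i])$. By RM, none of the outputs $0,\dots,j$ gains probability from column $j$ to column $j+1$, and together they lose $d_j$. So also $P_{j+1}[0,i]\ge P_j[0,i]-d_j$. Combining the two bounds,

$$P_{j+1}[0,i]\ge g_j(P_j[0,i]).$$

Since $P_i[0,i]=L_i(i)$ and $g_j$ is nondecreasing, induction on $j$ gives $P_j[0,i]\ge L_j(i)=P^\flat_j[0,i]$. ∎

The *tail mechanism* TM is the compression of PM. Explicitly, it is the symmetric mechanism given by (6) with

$$a_j=y+t_j,\qquad d_j=y+t_j-t_{j+1}. \tag{8}$$

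Once $y$ is known, computing it takes $O(n^2)$ evaluations of $g$.

**Theorem 2.** *For every $n$ and every $f$-DP guarantee, TM is private, has all seven properties, and has the largest possible accuracy $y$.*

*Moreover, let $P$ be any private row monotone mechanism with accuracy $y$. In particular, $P$ may be any $\mathbb L_0$-optimal mechanism among those with all seven properties. Then for every monotone loss $\ell$ and every input $j$,*

$$\sum_i\mathrm{TM}_j(i)\,\ell(i,j)\ \le\ \sum_iP_j(i)\,\ell(i,j).$$

*If $P\neq\mathrm{TM}$, then TM has strictly smaller $\mathbb L_p$ score for every $p>0$ and every prior with full support.*

*Proof.* The first statement follows from Theorem 1 and Lemma 5, since the compression of a symmetric mechanism is symmetric.

By Lemma 2, both $P$ and its reflection are fair and have the parameters (8). Therefore $P^\flat=\mathrm{TM}$. The expected loss of $P$ at input $j$ equals

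$$\ell(j,j)+\sum_{i<j}\big(\ell(i,j)-\ell(i+1,j)\big)P_j[0,i]+\sum_{i>j}\big(\ell(i,j)-\ell(i-1,j)\big)P_j[i,n].$$

The coefficient of every tail is nonnegative, so Lemma 5 gives the inequality. For $\ell=|i-j|^p$ these coefficients are positive. The tails determine the mechanism, so if $P\ne\mathrm{TM}$ the inequality is strict at some input. ∎

### D. Explicit Fair Mechanism for Sums

Now let $\Delta$ be arbitrary, and assume $f$-DP. Take the window of radius $r\Delta$ about $j$, and slide it until it fits inside $V$:

$$W_r(j)=\Big[\max\{0,\min(j-r\Delta,\,N-2r\Delta)\},\ \ \min\{N,\max(j+r\Delta,\,2r\Delta)\}\Big].$$

The following facts can be read from the endpoints.

- **(W1)** $W_r(j)$ contains $j$ and has $v_r=\min(2r,n)\Delta+1$ elements. In particular, $W_0(j)=\{j\}$ and $W_{m'}(j)=V$.
- **(W2)** If $|j-j'|\le\Delta$, then $W_r(j)\subseteq W_{r+1}(j')$ and $|W_r(j)\setminus W_r(j')|\le\Delta$.
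- **(W3)** Both endpoints are nondecreasing in $j$, and $W_r(N-j)=N-W_r(j)$.

The *level* $\mathrm{lev}(i,j)$ is the least $r$ with $i\in W_r(j)$. By (W2), it changes by at most one between neighboring inputs.

The level does not decrease as $i$ moves away from $j$, because the windows are nested intervals containing $j$. It does not decrease as $j$ moves away from $i$ either, because by (W3) each set $\{j:i\in W_r(j)\}$ is an interval containing $i$.

The *window mechanism* is

$$P_j(i)=p_{\mathrm{lev}(i,j)},\qquad p_0=y,\qquad p_r=(T_r-T_{r-1})/\Delta\quad(1\le r\le m').$$

**Theorem 3.** *For every $n$, $\Delta$ and $f$-DP guarantee, the window mechanism is private, has all seven properties, and has the largest possible accuracy $y$.*

*Proof.* By (W1), each of the levels $1,\dots,m$ contains $2\Delta$ outputs. If $n$ is odd, level $m'$ contains $\Delta$ outputs. So each column sums to $y+T_m+T_{m'}=1$. Properties F and S follow from (W1) and (W3).

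Put $A_{-1}=0$ and $A_r=y+T_r$ for $r\ge0$. Let $q_0=1$, and $q_r=\Delta$ for $r\ge1$. By (2), for $0\le r<m'$,

$$q_rp_r=A_r-A_{r-1},\qquad q_r(p_r-p_{r+1})=\tau(A_r)-\tau(A_{r-1}). \tag{9}$$

Let $A=A_{m'-1}$. Since $m'-1\le m$,

$$A+g(A)\le y+T_m+T_{m'}=1. \tag{10}$$

We claim that $\tau$ is nondecreasing on $[0,A]$. If $a<a'\le A$, then (10) gives $a'\le1-g(a)$. Also $(1-g(a),1-a)\in R$, so $\tau(1-g(a))\ge\tau(a)$. Concavity now gives $\tau(a')\ge\tau(a)$, as claimed. By (9), $p_0\ge p_1\ge\dots\ge p_{m'}$, and so RM and CM hold.

For privacy, let $\sigma$ interpolate $\tau$ linearly between the points $A_{-1},\dots,A_{m'-1}$. It is concave and at most $\tau$. Take neighbors $j,j'$. An output with $P_j(i)>P_{j'}(i)$ has some level $r<m'$ for $j$, and level $r+1$ for $j'$. By (W1) and (W2), there are at most $q_r$ such outputs for each $r$.

By (9), we can assign these outputs non-overlapping subintervals of $[A_{r-1},A_r]$ of length $p_r$, and $\sigma$ increases by $p_r-p_{r+1}$ across each. So $P_j\triangleright P_{j'}$, and likewise $P_{j'}\triangleright P_j$. Lemmas 4 and 1 finish the proof. ∎

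### E. Vector Sums and Histograms

We consider two multivariate queries.

- For a *vector sum*, each person holds $k$ integers in $\{0,\dots,\Delta\}$. Then $V=\{0,\dots,N\}^k$, and neighbors differ by at most $\Delta$ in every coordinate.
- For a *histogram*, each person belongs to one of $k$ categories. Then $V=\{x\in\mathbb Z_{\ge0}^k:\sum_ax_a=n\}$, and neighbors differ by moving one person.

The structural properties extend as follows. A *step* changes one coordinate of a vector sum by one, or moves one person in a histogram. It moves *away* from a point if it increases the $\ell_1$ distance to that point. Symmetry means invariance under reflecting coordinates of a vector sum, or under permuting the categories of a histogram.

**Theorem 4.** *Under $(\epsilon,\delta)$-DP, the largest possible accuracy is $\delta+(1-\delta)/Z$ in the following cases. It is attained with all seven properties.*

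*(a) Vector sums, for all $n,k,\Delta$, with*
$$Z=1+\sum_{r=1}^{m'}\alpha^r\,(v_r^k-v_{r-1}^k).$$

*(b) Histograms with $k\ge n$, with*
$$Z=\sum_{r=0}^n\binom nr\binom{r+k-1}{r}\alpha^r(1-\alpha)^{n-r}.$$

*Proof.* In each case we construct a pure $\epsilon$-DP mechanism $P$ with all seven properties and diagonal $1/Z$. It will have a column $c$ with $P_c(z)=\alpha^{\mathrm{dist}(c,z)}/Z$ for all $z$. This column sums to one, so Lemma 3 gives the upper bound. The mixture $\delta I+(1-\delta)P$ is $(\epsilon,\delta)$-DP, keeps the seven properties, and attains the bound.

(a) Let $P_x(z)=\alpha^{\max_a\mathrm{lev}(z_a,x_a)}/Z$. For every $x$, exactly $v_r^k$ outputs have exponent at most $r$, so the columns sum to one. The exponent changes by at most one between neighbors, which gives privacy. Properties F, S, RM and CM are inherited from the levels.

For $c=(m\Delta,\dots,m\Delta)$, we have $W_r(m\Delta)=\{0\le i\le N:|i-m\Delta|\le r\Delta\}$. So the exponent in column $c$ is $\max_a\lceil|z_a-c_a|/\Delta\rceil=\mathrm{dist}(c,z)$.

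(b) Let $B(i,j)=\Pr[\mathrm{Bin}(j,1-\alpha)\le i]$, and define

$$P_x(z)=\frac1Z\prod_{a=1}^kB(z_a,x_a).$$

Put $\phi(i,j)=\alpha^{i-j}B(i,j)$. Since $\sum_a z_a=\sum_a x_a$, we may replace $B$ by $\phi$ in the product. The binomial theorem gives

$$\sum_{i\ge0}\phi(i,j)s^i=\frac{(1+(1-\alpha)s)^j}{1-\alpha s}. \tag{11}$$

Hence $\sum_{z\in V}\prod_a\phi(z_a,x_a)$ is the coefficient of $s^n$ in $(1+(1-\alpha)s)^n(1-\alpha s)^{-k}$. This coefficient is $Z$ for every $x$, so the columns sum to one.

With $\phi(-1,j)=0$, equation (11) also gives

$$\phi(i,j)\ge\alpha\,\phi(i-1,j),\qquad \phi(i,j+1)=\phi(i,j)+(1-\alpha)\phi(i-1,j).$$

Therefore $1\le\phi(i,j+1)/\phi(i,j)\le1/\alpha$. Moving one person multiplies one factor by a number in $[1,1/\alpha]$, and another by a number in $[\alpha,1]$. This gives privacy.

Symmetry is clear. Fairness holds because $B(i,j)=1$ for $i\ge j$. A step that moves $x$ and $z$ apart changes two factors. One has $z_a\ge x_a$ before and after the step, so it stays equal to $1$. In the other, $z_a$ falls or $x_a$ rises, so it does not increase. This gives RM and CM.

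Finally, since $k\ge n$, there is a histogram $c\in\{0,1\}^k$. For this input, the product is $\alpha$ raised to the number of coordinates with $c_a=1$ and $z_a=0$. That number is $\mathrm{dist}(c,z)$. ∎

Taking $k=\Delta=1$ in (a) recovers the value found in [2]. The general value in (a) can also be reached by adapting the cyclic kernel of [2], but that construction loses monotonicity.

### F. Comparing Mechanisms

We return to the setting of [1], namely counts under pure DP. Here (10) gives $A\le1/(1+\alpha)$, so $g(a)=\alpha a$ on $[0,A]$. By (9), $p_r=y\alpha^r$, and the window mechanism is exactly EM.

**Corollary 1.** *Let $n\ge2$ and $0<\alpha<1$. Then TM is at least as good as EM for every monotone loss at every input. It has strictly smaller $\mathbb L_1$ and $\mathbb L_2$ scores under every prior with full support. Moreover,*

$$\mathrm{TM}_n(0)=y\alpha^n,\qquad \mathrm{EM}_n(0)=y\alpha^{\lceil n/2\rceil}.$$

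*Proof.* For $j<m'$, equation (8) gives $d_j=(1-\alpha)(y+t_j)\ge(1-\alpha)y$. Since $d_{n-1-j}=d_j$, this bound holds for all $j$. So $g_j(a)=\alpha a$ for $a\le y$, and (6) gives $L_n(0)=y\alpha^n$. The entry of EM comes from its definition. The two mechanisms therefore differ, and Theorem 2 applies. ∎

## V. A Worked Example

Take $n=4$ and pure DP with $\alpha=1/2$. Then $y=2/5$ and $(t_0,\dots,t_4)=(0,8,12,16,24)/40$. With inputs as columns,

$$\mathrm{EM}=\frac1{40}\begin{pmatrix}16&8&4&4&4\\8&16&8&4&4\\8&8&16&8&8\\4&4&8&16&8\\4&4&4&8&16\end{pmatrix},\qquad \mathrm{TM}=\frac1{40}\begin{pmatrix}16&8&4&2&1\\16&16&8&4&2\\5&10&16&10&5\\2&4&8&16&16\\1&2&4&8&16\end{pmatrix}.$$

The following values are exact. Averages use the uniform prior.

| | Cyclic [2] | EM [1] | TM |
|---|---|---|---|
| All seven properties | no | yes | yes |
| Error probability | 0.60 | 0.60 | 0.60 |
| Mean absolute error | 1.12 | 1.04 | 0.84 |
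| Mean squared error | 2.80 | 2.32 | 1.46 |
| Squared error at the worst input | 4.70 | 3.50 | 1.75 |

## VI. Concluding Remarks

Among count mechanisms with the seven properties and the least error probability, TM is best for every monotone loss, under every $f$-DP guarantee. The seven properties cost nothing in worst-case error probability in any of the settings solved here.

Two limits remain. First, Theorem 2 compares mechanisms of optimal accuracy, and we have not determined the best $\mathbb L_1$ or $\mathbb L_2$ score when accuracy may be given up. Lemma 5 reduces that problem to choosing the diagonal and the $n$ numbers $a_0,\dots,a_{n-1}$. It also shows that column monotonicity is free for any monotone loss, once F and RM are imposed. Second, we do not know whether Lemma 3 is tight for histograms with $3\le k<n$.

## Appendix

*Proof of Lemma 4.* Fix an event $S$, and put $a=P(S)$ and $b=Q(S)$. We must show that $(a,b)\in R$. By symmetry, assume $D=a-b\ge0$.

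Take the intervals $I_i$ given by $P\triangleright Q$, for those $i\in S$ with $P(i)>Q(i)$. Their total length $x$ is at most $a$, and the increments of $\sigma$ across them sum to at least $D$. Slide them to the left, keeping their order, until they tile $[0,x]$. By concavity, no increment decreases. Hence $D\le\sigma(x)\le\tau(x)$. The convex set $R$ contains $(x,x)$ and $(x,x-\tau(x))$, so it contains $(x,x-D)$.

Apply the same argument to the complement of $S$, using $Q\triangleright P$. This gives $x'\le1-b$ with $(x',x'-D)\in R$. By the symmetries of $R$, also $(1-x'+D,\,1-x')\in R$.

Since $x\le a\le1-x'+D$, the point $(a,b)=(a,a-D)$ lies on the segment joining $(x,x-D)$ and $(1-x'+D,\,1-x')$. So it belongs to $R$. ∎
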